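# Invertible Alignment of Nearly Isometric Embeddings: Sharp Distortion Bounds and a Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible maps on zero-padded spaces can translate between any two representations of a data set, but little is known about how well conditioned the translation can be away from the training samples. In this work, we determine the optimal conditioning for nearly isometric representations. We first show that if two embeddings in $\mathbb R^n$ and $\mathbb R^m$ have the same pairwise distances up to a factor $e^{\pm\varepsilon}$, then they are matched exactly by a homeomorphism of $\mathbb R^{n+m}$ that preserves all distances up to a factor $e^{\pm\delta}$, where
$$\delta=\frac{\pi^2/4+o(1)}{\log(1/\varepsilon)}.$$
This bound is independent of the dimensions and of the number and geometry of the samples. We then prove that it is sharp, including the constant $\pi^2/4$, however many coordinates are added. The extremal data sets are the feature maps of two almost identical dot-product kernels.

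## I. INTRODUCTION

Many learning problems involve several representations of the same samples, obtained from different modalities, different encoders, or a dimensionality reduction step. Such representations are commonly regarded as equivalent when their pairwise distances nearly agree. To use this equivalence on new data, one needs a map between the ambient spaces that matches the training samples, can be inverted, and does not damage the geometry of the test samples. In this paper, we study how regular such a map can be made.

When the distances agree exactly, a rigid motion solves the problem. This solution is not stable in high dimensions. For instance, a random projection of many orthonormal vectors nearly preserves their distances [1], although these vectors are far from every low-dimensional subspace. Nonlinear invertible models are more flexible, and appending zero coordinates to their input removes topological obstructions [2]–[4]. However, invertibility alone gives no control of the Lipschitz constants of the map and its inverse, on which the stability of these models depends [5].

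The extension of a nearly isometric correspondence to a nearly isometric homeomorphism has been studied in geometric analysis [6] and as a data alignment problem [7]. The guarantees in these works depend on the dimension and on the size or geometry of the data set. To our knowledge, it has remained open whether padding allows a guarantee that holds for all data sets and becomes exact as the training distortion vanishes.

Our study has two main contributions. We first construct an invertible alignment whose distortion is at most $(\pi^2/4+o(1))/\log(1/\varepsilon)$ whenever the training distortion is at most $\varepsilon$. The construction rotates one embedding gradually into the other, and extends the velocities of the samples to the whole space with little stretching. Our second contribution is a family of data sets on which no invertible alignment does asymptotically better. Together, these results determine the worst-case distortion with its leading constant.

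Section II reviews related work. Section III states the bounds, Section IV describes the alignment, and Section V presents the extremal data sets. We conclude in Section VI. All proofs are in the Appendix.

## II. RELATED WORK

Results on extending maps between Euclidean spaces can be grouped by whether the extension must be Lipschitz, bi-Lipschitz, or a bi-Lipschitz bijection. In the first group, Kirszbraun's theorem [8] states that an $L$-Lipschitz map from any subset of a Euclidean space into another Euclidean space extends to an $L$-Lipschitz map on the whole space. This extension may collapse distinct test samples.

In the second group, Mahabadi, Makarychev, Makarychev and Razenshteyn [9] allow extra output coordinates and extend any bi-Lipschitz map with a threefold loss in multiplicative distortion. For nearly isometric maps, they treat one-point extensions and maps on the line. They prove a lower bound of order $1/\log^2(1/\varepsilon)$ on the excess distortion and ask whether this excess tends to zero in general. Terminal embeddings [10] preserve the distances from arbitrary points to the training samples, but not those between two test samples. None of these extensions is required to be surjective.

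The third group is the closest to our work. Klee's construction [2] extends homeomorphisms after padding, and underlies similar universality results for invertible networks [4]. Its shears are not nearly isometric. Without padding, Väisälä [6] identifies classes of sets from which near-isometries extend. Damelin and Fefferman [7] obtain smooth alignments of finite sets under restrictions on their size, geometry or orientation. The relation between small strain and slow rotation goes back to John [11], and Matoušková [12] shows that near-isometries of high-dimensional balls can be far from all rigid motions. Our results differ from these in being uniform over all data sets and dimensions.

Finally, our proofs use several classical ideas. Duality between Lipschitz extension and inequalities for weighted graphs appears in [13]. The resolvent representation of the energy of a two-phase network comes from the theory of composites [14]. Our layers are Cayley transforms, as in monotone operator theory [15] and monotone normalizing flows [16]. The lower bound uses the exponential accuracy of the trapezoidal rule [17] and noise operators on the hypercube [18].

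## III. DISTORTION BOUNDS FOR INVERTIBLE ALIGNMENT

In this section, we first describe the alignment setting and then present matching upper and lower bounds.

### A. Notation and Setting

Let a nonempty set $A\subset\mathbb R^n$ contain the training samples in one representation, and let $f:A\to\mathbb R^m$ give their coordinates in the other. The set $A$ may be infinite. Norms are Euclidean, logarithms are natural, and $\ell=\log(1/\varepsilon)$.

**Definition 1.** A map $f$ has *distortion at most* $\varepsilon$ if, for all $a,a'$ in its domain,
$$e^{-\varepsilon}\|a-a'\|\le\|f(a)-f(a')\|\le e^{\varepsilon}\|a-a'\|.$$

**Definition 2.** An *alignment* of $f$ in dimension $N\ge\max(n,m)$ is a bijection $\Phi:\mathbb R^N\to\mathbb R^N$ such that $\Phi(a,0)=(f(a),0)$ for all $a\in A$.

We denote by $\delta^*(\varepsilon)$ the infimum of those $\delta$ for which every map of distortion at most $\varepsilon$, with arbitrary $n$, $m$ and $A$, has an alignment of distortion at most $\delta$ in some dimension.

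### B. Theoretical Analysis of the Alignment Distortion

*1) Achievable distortion.* Our first result gives an alignment for every data set.

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every map $f:A\to\mathbb R^m$ with $A\subset\mathbb R^n$ and distortion at most $\varepsilon$ has an alignment in dimension $n+m$ with distortion at most*
$$\delta=\frac{\pi^2}{4\ell}+C\,\frac{\log\ell}{\ell^2}.\tag{1}$$
*If $A$ is finite, the alignment can be chosen to be a $C^\infty$ diffeomorphism.*

The theorem turns a condition on the training samples into a guarantee for all pairs of points, in both directions of translation. It also applies to several modalities. Suppose that each modality is mapped to a common training embedding with distortion at most $\varepsilon$. After padding to a common dimension, we obtain invertible encoders $\Phi_1,\Phi_2,\dots$. The translators $\Phi_j^{-1}\circ\Phi_i$ are exact on the training samples, are cycle-consistent, and have distortion at most $2\delta$. Hence, they preserve every nearest-neighbor comparison in which the two distances differ by a factor greater than $e^{4\delta}$.

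Restricting $\Phi$ to $\mathbb R^n$ also shows that the excess distortion considered in [9] tends to zero. We do not address the optimal rate for such non-surjective extensions.

*2) Unavoidable distortion.* Next, we show that the leading term in (1) cannot be reduced.

**Theorem 2.** *Let $c<\pi^2/4$. For every sufficiently small $\varepsilon>0$, there is a map of distortion at most $\varepsilon$ on a finite set such that each of its alignments, in any dimension, has distortion at least $c/\ell$.*

Combining the two theorems, we obtain
$$\lim_{\varepsilon\to0}\ \delta^*(\varepsilon)\,\log(1/\varepsilon)=\frac{\pi^2}{4}.\tag{2}$$
Thus, the training accuracy needed to guarantee distortion $\delta$ is $\exp(-(\pi^2/4+o(1))/\delta)$, and padding beyond $n+m$ coordinates does not improve the leading term.

The natural candidate for the worst case is the map $0\mapsto0$, $\varepsilon\mapsto-\varepsilon$, $1\mapsto1$ of [9]. However, it is aligned in the plane by a logarithmic spiral that turns through the angle $\pi$ between the radii $\varepsilon$ and $1$. The distortion of this spiral is asymptotic to $\pi/(2\ell)$. By (2), high-dimensional data can be harder by a factor of $\pi/2$.

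## IV. PROPOSED ALIGNMENT METHOD

In this section, we reduce the alignment to a linear extension problem and then discuss its solution.

### A. Problem Formulation

**Motion of the training samples.** Let $N=n+m$. For $0\le\theta\le\pi/2$, define the positions and velocities
$$x_\theta(a)=(\cos\theta\ a,\ \sin\theta\ f(a)),\qquad v_\theta(a)=(-\sin\theta\ a,\ \cos\theta\ f(a)).\tag{3}$$
This motion takes $(a,0)$ to $(0,f(a))$. We regard $v_\theta$ as a vector field on the set $\Gamma_\theta=x_\theta(A)$.

**Strain of the velocity field.** A field $v$ has *strain at most* $\gamma$ if, throughout its domain,
$$|\langle v(x)-v(x'),\,x-x'\rangle|\le\gamma\|x-x'\|^2.\tag{4}$$
Unlike the Lipschitz constant, the strain does not penalize rotation.

**Invertible layers.** For a field $v$ on $\mathbb R^N$ and an angle $\vartheta$, let
$$S_\pm(x)=\cos\vartheta\ x\pm\sin\vartheta\ v(x).\tag{5}$$
If $v$ extends $v_\theta$, then $S_\pm(x_\theta(a))=x_{\theta\pm\vartheta}(a)$. The layer $S_+\circ S_-^{-1}$ therefore advances all samples by exactly $2\vartheta$.

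**Overall problem.** It remains to extend $v_\theta$ from $\Gamma_\theta$ to $\mathbb R^N$ with the smallest possible strain.

### B. Solution of the Extension Problem

The constraints (4) are linear in $v$, so on a finite set the problem is a linear program. Lemma 1 in the Appendix bounds its value by $(\pi/2+o(1))/\ell$, uniformly over all finite sets, and passes to the whole space by compactness. The construction is summarized in Algorithm 1.

> **Algorithm 1: Invertible alignment**
>
> **Input:** The correspondence $f$ and a number of layers $K$.
>
> 1. Set $\vartheta=\pi/(4K)$.
> 2. For $k=1,\dots,K$, extend $v_{(2k-1)\vartheta}$ by Lemma 1 and form the layer $S_+\circ S_-^{-1}$.
> 3. Compose the layers in this order, and then exchange the two coordinate blocks.
>
> **Output:** The alignment $\Phi$.

### C. Complexity Analysis

With fields of strain $\gamma<1/2$, the output has distortion at most $K\operatorname{artanh}(2\gamma\tan\vartheta)$. A single layer thus achieves $(\pi+o(1))/\ell$, and $\lceil\sqrt\ell\,\rceil$ layers achieve (1). On $k$ points, each linear program has $O(kN)$ variables and $O(k^2)$ constraints. The extension to all of $\mathbb R^N$ is an existence result, and we do not claim that $\Phi$ can be evaluated efficiently.

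## V. WORST-CASE DATA SETS

We now describe the data sets used for Theorem 2. They depend on a frequency $\Omega>0$ and positive integers $\alpha,q,M$.

*Degree distributions.* Consider the interlacing lattices
$$\Lambda_+=\tfrac{2\pi}{\Omega}\mathbb Z,\qquad\Lambda_-=\tfrac{2\pi}{\Omega}\big(\mathbb Z+\tfrac12\big).$$
Draw $z\in\Lambda_\pm$ with probability proportional to $\operatorname{sech}^{2\alpha}z$. Independently, draw a Gamma variable $R$ with shape $2\alpha$ and mean $1$, and set
$$\lambda=R\,(1+\tanh z,\ 1-\tanh z),\qquad d_j=\min\{2q^2,\ 2\lceil q\lambda_j/2\rceil\}.\tag{6}$$
Let $w_\pm$ be the law of $d=(d_1,d_2)$. It is supported on finitely many pairs of positive even integers.

*Feature maps.* For $\zeta=(\zeta_1,\zeta_2)\in Z=\{\pm1\}^M\times\{\pm1\}^M$, define the unit vector
$$X(\zeta)=\bigoplus_d\sqrt{w_+(d)}\ \big(\zeta_1/\sqrt M\big)^{\otimes d_1}\otimes\big(\zeta_2/\sqrt M\big)^{\otimes d_2}.\tag{7}$$
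Define $Y(\zeta)$ in the same way with $w_-$. The correspondence to be aligned is
$$f(0)=0,\qquad f(X(\zeta))=Y(\zeta).\tag{8}$$

Pairwise distances reveal only the Laplace transforms of the two degree distributions, which differ by roughly $e^{-\pi\Omega/2}$. An alignment, in contrast, must shift the quantity $z=\frac12\log(\lambda_1/\lambda_2)$ by half a lattice period. The Appendix shows that this costs a distortion of about $\pi/(2\Omega)$.

## VI. CONCLUSION

We have shown that nearly isometric embeddings can always be aligned, after zero padding, by a nearly isometric homeomorphism. The worst-case distortion is $(\pi^2/4+o(1))/\log(1/\varepsilon)$. The upper bound rests on extending velocity fields with small strain, and the lower bound on kernel feature maps with interlacing degree distributions. Efficient evaluation of the alignment and the smallest sufficient padding remain questions for future work.

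## APPENDIX

### Proof of Theorem 1

The theorem relies on the following lemma, which we prove afterwards. We write $\Delta$ for the difference between the values of a map at two points.

**Lemma 1.** *Let $0<\eta<1$ and $\Omega\ge1$. Suppose that $v:\Gamma\to\mathbb R^N$, with $\emptyset\neq\Gamma\subset\mathbb R^N$, satisfies*
$$|\langle\Delta v,\Delta x\rangle|\le\tfrac\eta2\|\Delta x\|^2,\qquad\big|\|\Delta v\|^2-\|\Delta x\|^2\big|\le\eta\|\Delta x\|^2\tag{9}$$
*for all pairs in $\Gamma$. Then $v$ has a continuous extension to $\mathbb R^N$ with strain at most*
$$\gamma=\frac1\Omega+5\eta\,e^{\pi\Omega/2}+9e^{-\pi\Omega/2}.$$

The second condition in (9) cannot be dropped. The field $\|x\|e_2$ on $\{-e_1,0,e_1\}$ has zero strain, but no extension of small strain. We now turn to the theorem.

*Proof.* For a pair of samples, let $p=\|\Delta a\|^2$ and $p'=\|\Delta f\|^2$. By (3),
$$\|\Delta x_\theta\|^2=p\cos^2\theta+p'\sin^2\theta,\qquad\langle\Delta v_\theta,\Delta x_\theta\rangle=\tfrac12(p'-p)\sin2\theta,$$
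and $\|\Delta v_\theta\|^2-\|\Delta x_\theta\|^2=(p'-p)\cos2\theta$. Since $|p'-p|\le(e^{2\varepsilon}-1)\min(p,p')$, the conditions (9) hold with $\eta=e^{2\varepsilon}-1$. Taking $\Omega=\frac2\pi(\ell-2\log\ell)$ in Lemma 1 gives continuous extensions with
$$\gamma=\frac{\pi}{2\ell}+O\Big(\frac{\log\ell}{\ell^2}\Big)<\frac12.$$

For $\vartheta\le\pi/4$, the maps (5) are continuous and satisfy
$$\|\Delta S_\pm\|\ge(\cos\vartheta-\gamma\sin\vartheta)\|\Delta x\|.$$
They are therefore injective with closed images. The images are also open by invariance of domain, so both maps are homeomorphisms of $\mathbb R^N$. Moreover,
$$\|\Delta S_\pm\|^2=\big(\cos^2\vartheta\,\|\Delta x\|^2+\sin^2\vartheta\,\|\Delta v\|^2\big)\pm2\sin\vartheta\cos\vartheta\,\langle\Delta v,\Delta x\rangle.$$
The last term is at most $2\gamma\tan\vartheta$ times the parenthesis in absolute value. Hence $S_+\circ S_-^{-1}$ has distortion at most $\operatorname{artanh}(2\gamma\tan\vartheta)$.

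The $K$ layers of Algorithm 1 take $x_0(a)$ to $x_{\pi/2}(a)$, so the output is an alignment. Its distortion is at most
$$K\operatorname{artanh}\Big(2\gamma\tan\frac{\pi}{4K}\Big)=\frac{\pi\gamma}2\big(1+O(K^{-2})\big).$$
Choosing $K=\lceil\sqrt\ell\,\rceil$ gives (1).

If $A$ is finite, convolve each field with a smooth probability density of small support. This preserves (4) and changes the values on $\Gamma_\theta$ arbitrarily little. Restore those values by adding small multiples of fixed smooth bump functions, increasing the strain by at most $\ell^{-2}$. The maps $S_\pm$ are then smooth, and their Jacobians have positive definite symmetric parts. They are thus diffeomorphisms. ∎

### Proof of Lemma 1

*Proof.* By translation, assume that $0\in\Gamma$ and $v(0)=0$.

*Step 1: Duality.* Let $B\subset\mathbb R^N$ be a finite set containing $0$. Let $\mathcal V$ be the space of maps $B\to\mathbb R^N$ vanishing at $0$, and let $X\in\mathcal V$ be the identity map. For weights $\mu$ on the pairs of $B$, put
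$$Q_\mu(G,G')=\sum_{\{x,x'\}}\mu_{xx'}\langle G(x)-G(x'),\,G'(x)-G'(x')\rangle.$$
The strain of $V\in\mathcal V$ is the maximum of $Q_\mu(X,V)$ subject to $Q_{|\mu|}(X,X)\le1$. We seek $V$ of strain at most $\gamma$ that agrees with $v$ on $\Gamma\cap B$. By linear programming duality and homogeneity in $\mu$, it suffices to show that
$$\inf\{Q_\mu(X,V):V=v\text{ on }\Gamma\cap B\}\le\gamma\tag{10}$$
whenever $Q_{|\mu|}(X,X)<1$.

Choose weights $\nu>|\mu|$ with $Q_\nu(X,X)\le1$, and use $Q_\nu$ as the inner product of $\mathcal V$. Then $Q_\mu(G,G')=\langle G,TG'\rangle$ for a self-adjoint operator $T$ with $\|T\|<1$. Let $P$ be the orthogonal projection onto the subspace $\mathcal V_0$ of maps vanishing on $\Gamma\cap B$, and let $S=PT|_{\mathcal V_0}$.

Let $u,u'\in\mathcal V_0^\perp$ be the maps that agree on $\Gamma\cap B$ with $X$ and $v$, respectively. Define
$$X_0=PX=X-u,\qquad y=PTu,\qquad y'=PTu',\qquad\tau=\langle X,Tu'\rangle.$$
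If $PTX\ne0$, the choice $V=u'-rPTX$ with $r\to\infty$ proves (10). We may therefore assume that $PTX=0$, that is,
$$y=-SX_0.\tag{11}$$
It remains to show that $\tau\le\gamma$.

*Step 2: Comparison of energies.* For $s\in[-1,1]$, the weights $\nu+s\mu$ are positive. For $G\in\mathcal V_0^\perp$, completing the square gives
$$\begin{aligned}E_s(G)&:=\min_{W\in\mathcal V_0}Q_{\nu+s\mu}(G+W,G+W)\\&=\|G\|^2+s\langle G,TG\rangle-s^2\langle PTG,(I+sS)^{-1}PTG\rangle.\end{aligned}\tag{12}$$
If $\|\Delta G'\|^2\le c\|\Delta G\|^2$ on $\Gamma\cap B$, then $E_s(G')\le cE_s(G)$. To see this, extend the map $G(x)\mapsto G'(x)$, $x\in\Gamma\cap B$, by Kirszbraun's theorem, and compose it with the minimizer for $G$.

By (9), on $\Gamma\cap B$ the ratio $\|\Delta u'\|^2/\|\Delta u\|^2$ lies in $[1-\eta,1+\eta]$. The ratios $\|\Delta(u\pm u')\|^2/\|\Delta u\|^2$ lie in $[2-2\eta,2+2\eta]$. Apply the comparison in both directions, and note that $E_s(u)\le2$. The functions
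$$\beta(s)=\tfrac14\big(E_s(u+u')-E_s(u-u')\big),\qquad D(s)=E_s(u')-E_s(u)$$
then satisfy
$$|\beta(s)|\le2\eta,\qquad|D(s)|\le2\eta.\tag{13}$$
The comparison at $s=0$ also gives $\|u'\|\le\sqrt2$, so $\|y'\|\le\sqrt2$ and $|\tau|\le\sqrt2$. From (11) and (12),
$$\frac{\beta(s)-\beta(0)}s=\tau-\langle X_0,(I+sS)^{-1}y'\rangle.\tag{14}$$

*Step 3: Two integral identities.* Write $s=\tanh x$ and $t=\tanh z$, and let $c_\Omega=\sinh(\pi\Omega/2)/(\pi\Omega)$. We have
$$\int_{\mathbb R}e^{i\Omega x}\operatorname{sech}^2x\,dx=\frac1{c_\Omega},\qquad\frac{ds}{1+st}=\frac1t\Big(\int_0^z\operatorname{sech}^2(x+r)\,dr\Big)dx.$$
Consequently,
$$c_\Omega\int_{-1}^1\frac{e^{i\Omega x}}{1+st}\,ds=\frac1t\int_0^ze^{-i\Omega r}\,dr.$$
Put $\chi(t)=\cos(\Omega z/2)$ and $\psi(t)=\sin(\Omega z/2)/t$, with values at $t=0$ given by continuity. Taking real and imaginary parts, and using $\frac s{1+st}=\frac1t\big(1-\frac1{1+st}\big)$, we get
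$$c_\Omega\int_{-1}^1\frac{\cos\Omega x}{1+st}\,ds=p_\Omega(t):=\frac{\sin\Omega z}{\Omega t}=\frac2\Omega\chi(t)\psi(t),\tag{15}$$
$$c_\Omega\int_{-1}^1\frac{s\sin\Omega x}{1+st}\,ds=\frac2\Omega\psi(t)^2.\tag{16}$$
Note that $p_\Omega(0)=1$. Define the weights
$$k_1(s)=c_\Omega\frac{\cos\Omega x-\cos2\Omega x}s,\qquad k_2(s)=c_\Omega\frac{\sin\Omega x}s.$$
The inequalities $\min(1,|x|)\le2|\tanh x|$ and $\Omega c_\Omega\le e^{\pi\Omega/2}/6$ give
$$|p_{2\Omega}|\le2,\qquad|k_1|\le\tfrac23e^{\pi\Omega/2},\qquad|k_2|\le\tfrac13e^{\pi\Omega/2}.$$

*Step 4: The bound on $\tau$.* Since $k_1$ is odd and $c_\Omega/c_{2\Omega}=\operatorname{sech}(\pi\Omega/2)$, equations (14) and (15) yield
$$\int_{-1}^1k_1\beta\,ds=\big(\tau-\langle X_0,p_\Omega(S)y'\rangle\big)-\operatorname{sech}(\pi\Omega/2)\big(\tau-\langle X_0,p_{2\Omega}(S)y'\rangle\big).$$
Using (13), we obtain
$$\tau\le\langle X_0,p_\Omega(S)y'\rangle+3\eta e^{\pi\Omega/2}+9e^{-\pi\Omega/2}.\tag{17}$$
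Next, integrate $D(s)-D(0)$ against $k_2$. The term linear in $s$ vanishes because $k_2$ is even. Hence (12), (13) and (16) give
$$\frac2\Omega\Big|\|\psi(S)y'\|^2-\|\psi(S)y\|^2\Big|\le3\eta e^{\pi\Omega/2}.$$
It follows that
$$\begin{aligned}\langle X_0,p_\Omega(S)y'\rangle&\le\frac1\Omega\big(\|\chi(S)X_0\|^2+\|\psi(S)y'\|^2\big)\\&\le\frac1\Omega\big(\|\chi(S)X_0\|^2+\|\psi(S)y\|^2\big)+2\eta e^{\pi\Omega/2}.\end{aligned}$$
By (11) and the identity $\chi(t)^2+t^2\psi(t)^2=1$, the last parenthesis equals $\|X_0\|^2\le1$. Together with (17), this proves $\tau\le\gamma$.

*Step 5: Extension to the whole space.* Choose a basis $b_1,\dots,b_N$ consisting of a basis of $\operatorname{span}\Gamma$ taken from $\Gamma$ and an orthonormal basis of $\Gamma^\perp$. Consider finite sets $B$ containing this basis and $0$, and the fields $V$ obtained above. Adding a skew-symmetric linear map that vanishes on $\Gamma$ changes neither the strain nor the prescribed values. We may thus assume that $\langle V(b_i),b_j\rangle$ is symmetric for $b_i,b_j\in\Gamma^\perp$.

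Applying (4) to the three pairs in $\{0,x,x'\}$ gives
$$|\langle V(x),x'\rangle+\langle V(x'),x\rangle|\le3\gamma(\|x\|^2+\|x'\|^2).$$
This bounds every $\langle V(b_i),b_j\rangle$ independently of $B$, since either one of the two terms is prescribed or they are equal. Taking $x'=b_j$ then gives $\|V(x)\|\le C'(1+\|x\|^2)$, with $C'$ independent of $B$. By Tychonoff's theorem, $v$ has a locally bounded extension to $\mathbb R^N$ satisfying (4).

Finally, suppose that $x_k\to x$ and $v(x_k)\to\bar v$. Then (4) implies $|\langle\bar v-v(x),x-x'\rangle|\le2\gamma\|x-x'\|^2$ for every $x'$. Hence $\bar v=v(x)$, and the extension is continuous. ∎

### Proof of Theorem 2

We first state two lemmas, whose proofs follow that of the theorem. Let $Z$ be a finite set with the uniform probability measure. Let $\mathcal H=L^2(Z;\mathbb C^N)$, regarded as a real Hilbert space with the real part of the usual inner product. Matrices indexed by $Z$ act on $\mathcal H$ coordinatewise.

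**Lemma 2.** *For every $\xi\in(0,1)$, there are positive constants $h,J,\sigma,\delta_0$ and a smooth function $g:\mathbb R^2\to\mathbb R$ with the following properties. With $\rho=e^{-h}$,*
$$g(p_1,p_2)=\frac12\log\frac{\log p_1}{\log p_2}\qquad\text{when }|p_1-\rho|,|p_2-\rho|\le\sigma.\tag{18}$$
*Moreover, let $P_1,P_2$ be commuting symmetric stochastic matrices on $Z$, and put $D_j=P_j-\rho I$ and $H=g(P_1,P_2)$. Let $\Omega$ be a positive integer multiple of $J$. Suppose that $X,Y:Z\to\mathbb R^N$ are unit vectors of $\mathcal H$ satisfying, for $j=1,2$,*
$$\|D_jX\|,\|D_jY\|\le\sigma^2,\qquad\|e^{i\Omega H}X-X\|\le2\sigma,\qquad\|e^{i\Omega H}Y+Y\|\le2\sigma.\tag{19}$$
*If a bijection $\Phi$ of $\mathbb R^N$ with $\Phi(0)=0$ and $\Phi\circ X=Y$ has distortion at most $\delta\le\delta_0$, then $\delta\ge(1-\xi)\pi/(2\Omega)$.*

**Lemma 3.** *Fix $h,\sigma,g$ as in Lemma 2, and $0<b<\pi/2$. There is an integer $\alpha$ such that, for every sufficiently large $\Omega$, the parameters $q,M$ can be chosen so that:*

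*(i) the map (8) is well defined and has distortion at most $3e^{-b\Omega}$;*

*(ii) the feature maps $X,Y$ of Section V satisfy (19) for some commuting symmetric stochastic matrices $P_1,P_2$.*

Lemma 2 expresses the rigidity of a nearly isometric bijection, and Lemma 3 shows that it applies to our data sets.

*Proof of the theorem.* Fix $\xi$ and $b$. For small $\varepsilon$, let $\Omega$ be the smallest multiple of $J$ with $3e^{-b\Omega}\le\varepsilon$, so that $\Omega=(1+o(1))\ell/b$. By Lemma 3, the map (8) has distortion at most $\varepsilon$. Zero padding preserves (19). By Lemma 2, every alignment therefore has distortion at least
$$\min\Big\{\delta_0,\ \frac{(1-\xi)\pi}{2\Omega}\Big\}=\frac{(1-\xi)\pi b/2+o(1)}{\ell}.$$
Taking $\xi$ close to $0$ and $b$ close to $\pi/2$ completes the proof. ∎

### Proof of Lemma 2

*Proof.* Fix $h>0$ and $J\ge1$, and a smooth $g$ that agrees with the formula in (18) near $(\rho,\rho)$. We take $\sigma$ small and assume that $\delta\le\sigma^2$. Below, $C$ denotes absolute constants, while the constants in $O(\cdot)$ may depend on $h,J,g$. None depends on $Z$, $N$, $P_j$, $\Omega$ or $\sigma$.

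Define $F:\mathcal H\to\mathcal H$ by $Fx=\Phi\circ\operatorname{Re}x+i\,\Phi\circ\operatorname{Im}x$. It is a bijection of distortion at most $\delta$, with $F0=0$ and $FX=Y$.

*Step 1: Approximate linearity.* For a linear operator $G$, define the seminorm
$$[G]=\sup_{(x,y)\ne0}\frac{|\langle Fx,GFy\rangle-\langle x,Gy\rangle|}{\|x\|^2+\|y\|^2}.$$
By polarization, $|\langle\Phi(a),\Phi(a')\rangle-\langle a,a'\rangle|\le C\delta(\|a\|^2+\|a'\|^2)$ on $\mathbb R^N$. Applying this to real and imaginary parts and averaging gives
$$[cP]\le C|c|\delta\tag{20}$$
for every $c\in\mathbb C$ and every doubly stochastic $P$, including $P=I$.

Surjectivity turns these estimates into norm bounds. For $\|G\|\le2$,
$$\|F(Gy)-GFy\|\le C([G]+\delta)\|y\|,\tag{21}$$
$$\|F(x\pm y)-(Fx\pm Fy)\|\le C\delta(\|x\|+\|y\|).\tag{22}$$
For (21), write an arbitrary vector of norm $\|y\|$ as $Fx'$. Its inner products with $F(Gy)$ and $GFy$ both differ from $\langle x',Gy\rangle$ by at most $C([G]+\delta)\|y\|^2$. The same argument, with a vector of norm $\|x\|+\|y\|$, proves (22).

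We also claim that, for every smooth $r:\mathbb R^2\to\mathbb C$,
$$[r(P_1,P_2)]\le C_r\delta,\tag{23}$$
where $C_r$ depends only on $r$. Consider the unitary operators $W_k=\exp(i(k_0I+k_1P_1+k_2P_2))$ for $k\in\mathbb R^3$. When $\|k\|_1\le1$, the exponential series and (20) give $[W_k]\le C\delta$. For general $k$, split $W_k$ into $\lceil\|k\|_1\rceil$ such factors and telescope (21). We get
$$\|F(W_ky)-W_kFy\|\le C\delta(1+\|k\|_1)\|y\|,$$
and hence $[W_k]\le C\delta(1+\|k\|_1)$. We may assume that $r$ has compact support, since the joint spectrum lies in $[-1,1]^2$. Fourier inversion, with the phase of $\hat r$ absorbed into $k_0$, now proves (23).

*Step 2: A sharp estimate for the linear part of $g$.* Call $x$ *concentrated* if $\|x\|\le2$ and $\|D_jx\|\le2\sigma$ for $j=1,2$. Let $x,y$ be concentrated, and let $x'$ be any of $x,y,x\pm y$. By (20) and (21),
$$D_jFx'=F(D_jx')+O(\delta),\qquad\|D_jFx'\|=O(\sigma).\tag{24}$$
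The linear part of $g$ at $(\rho,\rho)$ corresponds to the operator
$$T=\frac{D_2-D_1}{2\rho h}=\frac{(I-P_1)-(I-P_2)}{2\rho h}.$$
Each form $\langle x',(I-P_j)x'\rangle$ is a nonnegative combination of squared distances between values of $x'$. Hence $F$ changes it by a relative amount of at most $e^{2\delta}-1$. Its value is $(1-\rho)\|x'\|^2+O(\sigma)$. Writing $\kappa_h=(1-\rho)/(\rho h)=(e^h-1)/h$, we obtain
$$|\langle Fx',TFx'\rangle-\langle x',Tx'\rangle|\le2\kappa_h\delta\|x'\|^2+O(\delta\sigma).$$
By (22) and (24), replacing $F(x\pm y)$ with $Fx\pm Fy$ in this quadratic form costs only $O(\delta\sigma)$. Polarization therefore gives
$$|\langle Fx,TFy\rangle-\langle x,Ty\rangle|\le\kappa_h\delta(\|x\|^2+\|y\|^2)+O(\delta\sigma).\tag{25}$$
The same bound holds for $iT$. Indeed, $iy$ is concentrated, $iFy=F(iy)+O(\delta)$, and $\|TFx\|=O(\sigma)$.

*Step 3: One step of the unitary group.* Let $U=e^{iJH}$. Taylor's formula gives
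$$U=I+iJT+\sum_{j,l=1}^2D_jR_{jl}D_l,$$
where the $R_{jl}$ are smooth functions of $(P_1,P_2)$ determined by $h,J,g$. For concentrated $x,y$, equations (24) and (23) give
$$\begin{aligned}\langle D_jFx,R_{jl}D_lFy\rangle&=\langle F(D_jx),R_{jl}F(D_ly)\rangle+O(\delta\sigma)\\&=\langle D_jx,R_{jl}D_ly\rangle+O(\delta\sigma).\end{aligned}$$
Combining this with (20) and (25), we have
$$|\langle Fx,UFy\rangle-\langle x,Uy\rangle|\le\delta\big(C+J\kappa_h(\|x\|^2+\|y\|^2)+O(\sigma)\big).\tag{26}$$

Let $\Pi$ be the joint spectral projection of $(P_1,P_2)$ onto the square in (18). Any unit vector in its range can be written as $Fx$. Then $\|x\|\le e^\delta$, and (21) gives $\|D_jx\|\le e^\delta(\sigma+C\delta)\le2\sigma$, so $x$ is concentrated. For a concentrated unit vector $y$, we also have $|\langle Fx,F(Uy)\rangle-\langle x,Uy\rangle|\le C\delta$. Hence (26) implies
$$\|\Pi(F(Uy)-UFy)\|\le\delta\big(2J\kappa_h+C+O(\sigma)\big).\tag{27}$$

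*Step 4: A path between antipodal points.* Define
$$\omega_k=U^{-k}\,\Pi F(U^kX),\qquad k=0,\dots,\Omega/J.$$
The operator $U$ commutes with $\Pi$ and $D_j$. Thus, every increment $\|\omega_{k+1}-\omega_k\|$ is bounded by the right side of (27). We choose $\delta_0\le\sigma^2$ so that this bound is at most $\sigma$.

For every $x$, we have $\|(I-\Pi)x\|\le(\|D_1x\|+\|D_2x\|)/\sigma$. By (19) and (21), $\|D_jF(U^kX)\|\le C\sigma^2$, and so $\|\omega_k\|\ge1-C\sigma$. The conditions (19) also give
$$\|\omega_0-Y\|\le C\sigma,\qquad\|\omega_{\Omega/J}+Y\|\le C\sigma.$$
The polygonal path $Y,\omega_0,\dots,\omega_{\Omega/J},-Y$ therefore stays outside a ball of radius $1-C\sigma$ about the origin. By radial projection, its length is at least $\pi(1-C\sigma)$. We conclude that
$$\pi-C\sigma\le\delta\,\Omega\Big(2\kappa_h+\frac CJ+O(\sigma)\Big).$$
Since $\kappa_h\to1$ as $h\to0$, the lemma follows by choosing first $h$ small, then $J$ large, and then $\sigma$ small. ∎

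### Proof of Lemma 3

*Proof.* As $\Omega\to\infty$, both laws of $z$ converge weakly to the density proportional to $\operatorname{sech}^{2\alpha}z$. As $\alpha\to\infty$, this density concentrates at $0$, and $R$ concentrates at $1$. We can thus fix $\alpha$ so that, for both signs and all large $\Omega$,
$$\mathbb E\,(e^{-h\lambda_j}-\rho)^2\le\sigma^4/4,\qquad j=1,2.\tag{28}$$

*Part (i).* For $s\in[0,\infty)^2$, put
$$c_j=1+s_j/\alpha,\qquad t=\tfrac12\log(c_1/c_2),\qquad\mathcal K_0(s)=(c_1c_2)^{-\alpha}.$$
Integrating out the Gamma variable in (6) gives
$$\mathcal K_\pm(s):=\mathbb E\,e^{-s\cdot\lambda}=\mathcal K_0(s)\frac{G_\pm(t)}{G_\pm(0)},\qquad G_\pm(t)=\sum_{z\in\Lambda_\pm}\operatorname{sech}^{2\alpha}(z+t).$$
The function $\operatorname{sech}^{2\alpha}$ is analytic for $|\operatorname{Im}z|<\pi/2$. By shifting the contour, its Fourier transform at frequency $k$ is $O_{\alpha,b'}(e^{-b'|k|})$ for every $b'<\pi/2$. Poisson summation with $b'>b$ gives $\sup|G_\pm'|\le e^{-b\Omega}G_\pm(0)$ for large $\Omega$. Since $\mathcal K_0|t|\le\mathcal K_0\log(1/\mathcal K_0)\le1-\mathcal K_0$, we obtain
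$$|\mathcal K_\pm(s)-\mathcal K_0(s)|\le e^{-b\Omega}\big(1-\mathcal K_0(s)\big).\tag{29}$$

Next, we account for the rounding. Let $\mathcal K_\pm^{(q)}(s)=\mathbb E\,e^{-s\cdot d/q}$ and, for $s\ne0$,
$$\varphi_s(\lambda)=\frac{1-e^{-s\cdot\lambda}}{1-e^{-s_1-s_2}}.$$
By concavity, multiplying the coordinates of $\lambda$ by factors in an interval containing $1$ multiplies $\varphi_s$ by a factor in the same interval. In particular,
$$\min(1,\lambda_1,\lambda_2)\le\varphi_s(\lambda)\le\max(1,\lambda_1,\lambda_2).$$
It also follows that $\sup_s|\varphi_s(d/q)-\varphi_s(\lambda)|\to0$ almost surely as $q\to\infty$. Since $d_j/q\le\lambda_j+2$, dominated convergence shows that, for large $q$,
$$\sup_{s\ne0}\left|\frac{1-\mathcal K_\pm^{(q)}(s)}{1-\mathcal K_\pm(s)}-1\right|\le e^{-b\Omega}.\tag{30}$$

For $\zeta,\zeta'\in Z$, set $s_j=-q\log|\langle\zeta_j,\zeta_j'\rangle/M|$, treating infinite values as limits. All degrees are even, so for every $M$,
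$$\|X(\zeta)-X(\zeta')\|^2=2-2\mathcal K_+^{(q)}(s),\qquad\|Y(\zeta)-Y(\zeta')\|^2=2-2\mathcal K_-^{(q)}(s).$$
Both distances vanish when $s=0$. Otherwise, by (29) and (30), they are positive and the logarithm of their ratio is at most
$$\log\frac{1+e^{-b\Omega}}{1-e^{-b\Omega}}\le3e^{-b\Omega}$$
in absolute value. Distances to the origin are preserved exactly. This proves (i).

*Part (ii).* Let $P_j$ flip each bit of $\zeta_j$ independently with probability $(1-e^{-h/q})/2$. These matrices are symmetric and stochastic, and they commute. A product of $k$ distinct bits of $\zeta_j$ is an eigenfunction of $P_j$ with eigenvalue $e^{-hk/q}$.

Every coordinate in (7) is a multiple of a product of bits. As $M\to\infty$, the coordinates with no repeated index in either factor carry a fraction tending to one of the squared norm. Hence, the joint spectral measures of $X$ and $Y$ converge to the laws of $(e^{-hd_1/q},e^{-hd_2/q})$ under $w_+$ and $w_-$. As $q\to\infty$, these converge weakly to the two laws of $p=(e^{-h\lambda_1},e^{-h\lambda_2})$.

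In this limit, $\|D_jX\|^2$ and $\|D_jY\|^2$ are at most $\sigma^4/4$ by (28). By Markov's inequality, $p$ lies outside the square in (18) with probability at most $\sigma^2/2$. Inside the square, $g(p)=z$, and $e^{i\Omega z}=\pm1$ on $\Lambda_\pm$. The limits of $\|e^{i\Omega H}X-X\|^2$ and $\|e^{i\Omega H}Y+Y\|^2$ are therefore at most $2\sigma^2$.

All the inequalities in (19) thus hold strictly in the limit. They hold together with (30) once $q$, and then $M$, are sufficiently large. ∎
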